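# Neurons with Phases: Greedy Selection and Catastrophic Overfitting in Complex Diagonal Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a diagonal linear network trained from small initialization find a good interpolator? In the Alternating Gradient Flows (AGF) framework of Kunin et al., a dormant neuron accumulates utility until it activates. A real diagonal neuron gives this utility back when its gradient changes sign. We ask what happens when the neuron carries a phase instead of a sign, as a Fourier feature does. For almost every dataset with real inputs and complex labels, we prove that it never gives utility back: gradient flow from vanishing initialization follows an explicit greedy algorithm that never removes a coordinate. On $n$ noisy Gaussian samples, in a regime where the real network has vanishing excess risk, the complex network has excess risk at least $n^{1/2-o(1)}$. Without noise, it recovers $k$ widely separated coefficients above a sharp threshold of $(8/\pi)k^2/\log^2k$ samples, whereas $O(k\log d)$ suffice for the real network. As a consequence, real linear convolutional networks miss the minimum Fourier $\ell_1$ norm by arbitrarily large factors on open sets of regression data.

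## 1 Introduction

Diagonal linear networks are the standard example in which the features selected by training can be described exactly. They also serve as a model of convolutional networks, which become diagonal in the Fourier basis. Fourier coefficients, however, are complex.

One line of work describes where training ends. From vanishing initialization, a real diagonal network converges to the interpolator of minimum $\ell_1$ norm [2]. This interpolator recovers sparse signals from few samples [3] and can overfit Gaussian noise benignly [4]. Two-layer linear convolutional networks are biased towards small Fourier $\ell_1$ norm in classification [5]. The corresponding regression result [6] assumes even inputs and initialization, so that all Fourier coefficients are real.

A second line of work describes how training gets there. The real diagonal network jumps between saddles, adding and removing coordinates [7, 8]. Kunin et al. [1] recast this process as an instance of AGF, in which each dormant neuron activates once its *accumulated utility* reaches a threshold. In their diagonal example this quantity can decrease, because a neuron can change sign only by shrinking back to its initialization. The Fourier features they study in modular addition have a phase, and a phase can turn while the neuron stays large.

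In this work, we ask how much of the diagonal theory depends on that difference. We keep the real inputs and let the weights and labels be complex. Our contributions are:

1. We determine all saddles and jump times for almost every dataset. The limit is a greedy algorithm with memory (Section 2).
2. We prove that the limit overfits catastrophically on data where the real network is consistent (Section 3).
3. We find a sharp, nearly quadratic threshold for sparse recovery (Section 4).
4. We transfer these results to real convolutional networks (Section 5).

Appendix A discusses further related work, and Appendices B–D contain the proofs.

## 2 A Neuron with a Phase Never Gives Back Its Utility

**Setup and notations.** Let $X\in\mathbb R^{n\times d}$ have columns $x_i$, and let $y\in\mathbb C^n$. The network computes $\beta=u\odot v$ with $u,v\in\mathbb C^d$. Its loss is $\mathcal L=\frac12\|r\|^2$, where $r=y-X\beta$. We run gradient flow with learning rate $\frac12$ on the real and imaginary parts of $(u,v)$.

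The initialization is $\alpha(u^\circ,v^\circ)$, where $|u_i^\circ|\ne|v_i^\circ|$ for all $i$. This covers Gaussian initialization almost surely, and also the choice $(\sqrt2\alpha,0)$ of [1, 7]. Write $\eta=\log\alpha^{-2}$, $c=X^\top r$ and $h_i=(|u_i|^2+|v_i|^2)/2$. Then
$$\dot\beta_i=h_ic_i,\qquad \dot h_i=\operatorname{Re}(\bar\beta_ic_i),\qquad h_i^2-|\beta_i|^2=\tfrac14\alpha^4\big(|u_i^\circ|^2-|v_i^\circ|^2\big)^2. \tag{1}$$

**Utility maximization.** The utility of a dormant neuron is $\operatorname{Re}(\bar\beta_ic_i)$. Once its phase agrees with that of $c_i$, the neuron accumulates utility at rate $|c_i|$. If it can always realign by turning, its accumulated utility is $\int|c_i|$. For a real neuron it is $|\int c_i|$ [1, 7].

**Cost minimization.** An active real coefficient can run into zero and become dormant. A complex coefficient has room to avoid zero, which suggests that cost minimization is unconstrained least squares.

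**AGF in action: greedy selection with memory.** Start from $\mathcal A_0=\emptyset$. At step $\ell$, let $\beta^\ell$ be the least squares fit supported on $\mathcal A_\ell$, let $r_\ell$ be its residual, and let $c^\ell=X^\top r_\ell$. If $c^\ell=0$, stop and set $L=\ell$ and $\hat\beta=\beta^L$. Otherwise put
$$N_\ell(x)=\sum_{j<\ell}\Delta_j\,|x^\top r_j|,\qquad \Delta_\ell=\min_{i\notin\mathcal A_\ell}\frac{1-N_\ell(x_i)}{|c_i^\ell|}, \tag{2}$$
and add a minimizing index $i_*$ to the active set. The jump times are $\tau_\ell=\sum_{j<\ell}\Delta_j$, with $\tau_{L+1}=\infty$.

We call the data *regular* if $c^0$ has no zero entry and the following hold at each step $\ell<L$, where $\omega=c^\ell_{i_*}/|c^\ell_{i_*}|$:

- **(R1)** The minimizer $i_*$ is unique.
- **(R2)** $\beta^\ell_j\notin\mathbb R\omega$ for all $j\in\mathcal A_\ell$.
- **(R3)** If $\ell+1<L$, then $c^\ell_i\notin\mathbb R\omega$ for all $i\notin\mathcal A_{\ell+1}$.

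**Theorem 1.** *For $d\ge n$, almost every $(X,y)$ is regular and has $L=n$. For any regular data, as $\alpha\to0$,*
$$\beta(\eta\tau)\to\beta^\ell\quad\text{for }\tau_\ell<\tau<\tau_{\ell+1},\qquad\text{and}\qquad\beta(\infty)\to\hat\beta .$$
*If $L=n$, the same holds when the network is trained with real-linear maps $\mathcal X_\alpha:\mathbb C^d\to\mathbb C^n$ and labels $y_\alpha$ that converge to $X$ and $y$.*

The proof rests on one observation. Since $X$ is real, during a drop all active coefficients and all gradients move along straight lines parallel to $\omega$. By (R2) and (R3), these lines miss the origin. Hence no active neuron collapses, and no dormant neuron ends up facing exactly away from its new gradient. Real labels violate these conditions, so arbitrarily small imaginary parts in the labels can change the limit.

## 3 Phases Turn Benign Overfitting into Catastrophic Overfitting

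Let $X$ have independent $\mathcal N(0,1)$ entries and let $y=X\beta^*+\sigma\xi$. Here $\sigma>0$ is fixed, and the real and imaginary parts of $\xi$ are standard Gaussian vectors, independent of each other and of $X$. The signal has $k\ge0$ nonzero entries, whose number and values do not depend on $n$. The excess risk of $\hat\beta$ is $\|\hat\beta-\beta^*\|_2^2$. The pair $(X,y)$ has a density, so $\hat\beta$ is almost surely the limit of gradient flow.

**Theorem 2.** *Fix $a\ge1$ and $\varepsilon>0$, and let $2n\le d\le n(\log n)^a$. With probability tending to one,*
$$\|\hat\beta-\beta^*\|_2^2\ \ge\ n^{1/2-\varepsilon},\qquad \|\hat\beta\|_1\ \ge\ n^{1/4-\varepsilon}\min_{X\beta=y}\|\beta\|_1 .$$

**Comparison with real weights.** Fit $\operatorname{Re}y$ and $\operatorname{Im}y$ with two real diagonal networks initialized at $(\sqrt2\alpha,0)$. As $\alpha\to0$, each returns the minimum $\ell_1$ interpolator [2, 7]. For $d=\lceil n\log^3n\rceil$, Theorem 1 of [4] gives each of them excess risk $(1+o(1))\sigma^2/\log(d/n)$. On the same data and with the same function class, the risk therefore tends to zero with real weights and to infinity with complex weights.

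**Where the exponent comes from.** Late in training, many neurons are close to their thresholds. A neuron is then selected with probability roughly proportional to its correlation with the residual, which is a weak preference. The real and imaginary parts of the residual span a plane. The weighting changes the squared projection of a column on this plane from $\chi^2_2$ to $\chi^2_3$.

With $m$ dimensions left to fit, the squared residual thus scales as $n(m/n)^{3/2}$. A squared residual of about $n^{-1/2}$ remains when the active matrix is nearly square. Fitting it amplifies this by a factor of about $n$. Appendix C proves the inequalities that Theorem 2 needs.

## 4 Sparse Recovery Has a Sharp, Nearly Quadratic Threshold

Keep $X$ Gaussian and let $y=X\beta^*$, where $\beta^*$ has support $\{1,\dots,k\}$. Define
$$k_*=\sqrt{\pi/32}\;\sqrt n\,\log n .$$

**Theorem 3.** *Fix $a>1$ and $\varepsilon\in(0,1)$, and let $2n\le d\le n^a$.*

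*(a) If $n\ge32k^2\log d$, then for almost every such $\beta^*$, with probability tending to one, the data are regular and $\hat\beta=\beta^*$.*

*(b) Let $\beta_j^*=q^j\omega_j$ for $j\le k$, where $|\omega_j|=1$ and no two $\omega_j$ have a real ratio. In each case below, with probability tending to one, the data are regular and the conclusion holds for all sufficiently small $q>0$.*

- *If $k\le(1-\varepsilon)k_*$, then $\hat\beta=\beta^*$.*
- *If $k\ge(1+\varepsilon)k_*$, then $\hat\beta$ has $n$ nonzero entries and misses part of the support of $\beta^*$.*

In terms of samples, the threshold is $n=(8/\pi+o(1))k^2/\log^2k$. Minimum $\ell_1$ interpolation needs only $O(k\log(ed/k))$ samples, whatever the magnitudes [3].

While one true coefficient is learned, every other neuron uses up a fraction of about $\sqrt{2/(\pi n)}$ of its distance to the threshold. These gains never cancel. Recovery fails once the distance falls to $n^{-1/4}$, which is the size of its fluctuations across neurons.

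## 5 Real Convolutional Networks Do Not Minimize the Fourier $\ell_1$ Norm

Consider $f(x)=\langle w_1*w_2,x\rangle$, with circular convolution and real filters of length $p=2d+1$. Train it on the square loss from $w_1=\alpha e_0$ and $w_2=0$, using inputs whose entries sum to zero.

With the unitary Fourier transform, put $u_j=\sqrt2\,\hat w_1[j]$ and $v_j=\sqrt2\,\hat w_2[j]$ for $1\le j\le d$. These are isometric coordinates on the nonzero frequencies, and the zero frequency does not move. Moreover,
$$f(x)=\operatorname{Re}\sum_{j=1}^du_jv_j\,\overline{\sqrt p\,\hat x[j]} .$$
A list of $2n$ inputs is therefore the same as a real-linear map $\mathcal X:\mathbb C^d\to\mathbb C^n$.

The map is a real matrix $X$ when the inputs come in quadrature pairs, with $\sqrt p\,\hat x$ equal to a row of $X$ and to $\mathrm i$ times that row. Theorems 1–3 apply directly to such data. The failure of norm minimization also extends beyond them.

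**Corollary 4.** *For every $C$, there are $p$, $n$ and a nonempty open set of training sets of $2n$ centered inputs with the following property. For all small $\alpha$, gradient flow converges to an interpolating filter whose Fourier $\ell_1$ norm exceeds $C$ times the minimum.*

*Proof.* By Theorem 2, choose regular data with $L=n$ for which the ratio exceeds $2C$. The minimum norm is upper semicontinuous in $(\mathcal X,y)$ there, because $X$ is onto. The last part of Theorem 1 then gives the neighborhood. ∎

## 6 Discussion, Limitations, and Future Work

The statistical guarantees of real diagonal networks depend on neurons being able to lose utility and return to dormancy. Adding a phase removes both effects, and with them benign overfitting and recovery from nearly linearly many samples.

Our results send $\alpha\to0$ before $n\to\infty$, and we do not quantify how small $\alpha$ must be. Theorem 2 is a lower bound. We expect the exponent $1/2$ to be exact, but have not proved a matching upper bound. Theorem 3(b) concerns exact recovery, and the coefficients it misses are very small.

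For general convolutional data, the coefficients move along curves, and we have not excluded collapse away from the open sets of Corollary 4. Extending Theorem 1 to those data, and to real diagonal networks with several outputs, is the natural next step.

## A Additional Related Work

**Diagonal and grouped networks.** Accumulated utility and the two-step description come from [1], and algorithm (2) is what they suggest under instantaneous alignment. The limits in [7–9] concern real coordinates. Li et al. [10] show that a grouped parameterization cannot be written as a mirror flow. They prove recovery with early stopping under orthogonality or incoherence conditions, which is a different question from identifying the interpolating limit.

**Greedy limits.** Greedy descriptions of small initialization are known for matrix factorization [11] and for diagonal tensors [12]. The former also gives examples in which a natural norm is not minimized. Neuron pursuit reduces to orthogonal matching pursuit on diagonal networks [13]. Orthogonal matching pursuit uses only the current residual, whereas (2) uses all earlier ones. Theorems 2 and 3 come from this memory.

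**Overfitting.** Barzilai and Shamir [14] show that minimum $\ell_1$ interpolation can itself have diverging risk, for certain sub-Gaussian inputs in exponentially high dimension. Theorem 2 covers a regime where that interpolator is consistent, so the failure comes from the training dynamics.

## B Complete Proofs for the Limit of Gradient Flow

We write $P_E$ for the orthogonal projection on a subspace $E$, and $P^\perp$ for the projection orthogonal to the active columns. Constants $c_0,C>0$ may change from line to line. Each selected column has nonzero correlation with the residual, so the active columns are linearly independent.

### B.1 Almost every dataset is regular

We may assume that every $n$ columns are independent. Fix a candidate active set $\mathcal A$ with $|\mathcal A|<n$, and an index $i_*\notin\mathcal A$. Then $c_i=(P^\perp x_i)^\top y$, while each active coefficient is the product of $y$ with a nonzero real vector in the active span.

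In (R2) we are thus comparing the products of $y$ with two independent real vectors. The same is true in (R3), where $|\mathcal A|\le n-2$. For almost every $y$, these products are nonzero and have a nonreal ratio. This also shows that $c^0$ has no zero entry and that $L=n$.

For (R1), fix the list of the first $\ell+1$ selected indices. Their columns and $y$ determine $N_{\ell+1}$. A tie requires $N_{\ell+1}(x_i)=1$ for another column, which is a null condition on $x_i$. There are finitely many lists. ∎

### B.2 A bound on the remaining path length

The following is a continuous-time form of the absolute convergence of products of projections [15].

**Lemma 5.** *For every real $X$ there is $C$ with the following property. If $D(t)$ is continuous, nonnegative and diagonal, and $\dot r=-XDX^\top r$, then*
$$\int_0^\infty\sum_iD_i|x_i^\top r|\,dt\le C\,\|P_Vr(0)\|,\qquad V=\operatorname{span}(x_i).$$

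*Proof.* We may take $r$ real and in $V$. We use induction on $\dim V$, the case $V=0$ being trivial. Fix a unit vector $e\in V$ and let $I=\{i:x_i^\top e=0\}$. Choose a ball around $e$ on which $|x_i^\top r|$ is bounded below for all $i\notin I$.

Start from a unit vector within $\epsilon$ of $e$, and run until $r$ leaves the ball. Split the integral into the parts $W_{\rm in}$ from $I$ and $W_{\rm out}$ from its complement. Since $\frac{d}{dt}\|r\|^2=-2\sum_iD_i(x_i^\top r)^2$, we have $W_{\rm out}\le C(1-\|r\|^2)$. The columns in $I$ span a proper subspace of $V$, orthogonal to $e$. Treating the other columns as a forcing term, Duhamel's formula and the induction hypothesis give $W_{\rm in}\le C(\epsilon+W_{\rm out})$.

Leaving the ball requires $W_{\rm in}+W_{\rm out}\ge c_0$. For small $\epsilon$, it therefore requires a fixed decrease of $\|r\|$. Cover the unit sphere by finitely many of these $\epsilon$-neighborhoods. By homogeneity, time splits into intervals that each contribute at most $C$ times the initial value of $\|r\|$, and each completed interval shrinks $\|r\|$ by a fixed factor. Summing the geometric series proves the claim. ∎

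### B.3 Proof of Theorem 1

It suffices to show that every sequence $\alpha\to0$ has a subsequence along which the conclusions hold. Until the termination step we use only (1) and the estimate $c=X^\top(y-X\beta)+o(1)$ on bounded sets, so perturbed data are covered too.

Put $\zeta_i=\beta_i/h_i$, which lies in the unit disc and satisfies $\dot\zeta_i=c_i-\zeta_i\operatorname{Re}(\bar\zeta_ic_i)$. We construct times $t_\ell=\eta\tau_\ell+o(\eta)$ at which:

1. $\beta\to\beta^\ell$, and $\beta_j^\ell\ne0$ for all $j\in\mathcal A_\ell$.
2. $\eta^{-1}\log h_i\to N_\ell(x_i)-1<0$ for all $i\notin\mathcal A_\ell$.
3. If $\ell<L$, then for all $i\notin\mathcal A_\ell$ we have $c_i^\ell\neq0$, and $\psi_i=\operatorname{Re}(\bar\zeta_ic_i^\ell)/|c_i^\ell|$ is bounded away from $-1$.

These hold at $t_0=0$. Assume them for some $\ell<L$, and write $\mathcal A=\mathcal A_\ell$ and $\mathcal B=\mathcal A_{\ell+1}$. On $\mathcal B$, the vector $c^\ell$ has the single nonzero entry $c^\ell_{i_*}$. The normal equations are real, so
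$$\beta^{\ell+1}-\beta^\ell\in\omega\mathbb R^d,\qquad c^{\ell+1}-c^\ell\in\omega\mathbb R^d. \tag{3}$$

**Utility maximization.** Let $\delta(t)$ be the largest value of any dormant $h_i$ on $[t_\ell,t]$. Fix a small $\rho>0$ and consider times with $\delta\le\rho$. The constants below do not depend on $\rho$.

While $e=(\beta-\beta^\ell)_{\mathcal A}$ is small, the active $h_j$ are bounded above and below. Hence
$$\tfrac{d}{dt}\|X_{\mathcal A}e\|^2\le-c_0\|X_{\mathcal A}e\|^2+C(\delta+o(1))^2 .$$
It follows that $\|e\|+\|c-c^\ell\|\le C\delta+o(1)$. For dormant $i$, this gives
$$\dot\psi_i=|c_i^\ell|(1-\psi_i^2)+O(\delta)+o(1),\qquad \tfrac{d}{dt}\log h_i=|c_i^\ell|\psi_i+O(\delta)+o(1).$$

Until $\delta=1/\eta$, the errors are $o(1)$. By property 3, for each fixed $\epsilon>0$ every $\psi_i$ exceeds $1-\epsilon$ after a bounded time and stays above it. So $\log h_i$ grows at asymptotic rate $|c_i^\ell|$. By (R1), $\delta$ reaches $1/\eta$ at time $\eta\tau_{\ell+1}+o(\eta)$, through neuron $i_*$ alone. The other dormant neurons then satisfy property 2 for $\ell+1$.

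From then on, $\psi_i\ge1-C\rho$. After a further time $O(\log\eta)$, we reach a time $t'$ with $h_{i_*}=\rho$. At that time,
$$\beta_{\mathcal A}=\beta^\ell_{\mathcal A}+O(\rho),\qquad \zeta_i=c_i^\ell/|c_i^\ell|+O(\sqrt\rho)\quad(i\notin\mathcal A). \tag{4}$$

**Cost minimization.** Pass to a subsequence along which $\beta(t')$ converges. Then $\beta(t'+\cdot)$ converges on compact intervals to a solution of $\dot b_j=|b_j|\,x_j^\top(y-Xb)$ supported on $\mathcal B$. By (4),
$$\mathcal L(b(0))=\mathcal L(\beta^\ell)-\rho|c^\ell_{i_*}|+O(\rho^{3/2})<\mathcal L(\beta^\ell).$$
Since $\beta^\ell$ minimizes the loss on $\mathcal A$, the solution stays in a compact set on which $b_{i_*}\ne0$.

The real vector $E=\operatorname{Im}\big(\bar\omega(b-\beta^{\ell+1})\big)_{\mathcal B}$ satisfies
$$\dot E=-\operatorname{diag}(|b_j|)\,X_{\mathcal B}^\top X_{\mathcal B}E .$$
Thus $\|X_{\mathcal B}E\|$ is nonincreasing. By (3) and (4), $E=O(\rho)$ initially, and hence for all times. For small $\rho$, (R2) now bounds $|b_j|$ below for every $j\in\mathcal A$. Therefore $b\to\beta^{\ell+1}$ exponentially, and this limit has no zero entry on $\mathcal B$.

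Set $t_{\ell+1}=t'+T$, where $T\to\infty$ so slowly that $T=o(\eta)$ and the convergence to $b$ is uniform on $[0,T]$. Properties 1 and 2 follow.

For property 3, suppose $\ell+1<L$ and $i\notin\mathcal B$. On $[t',t_{\ell+1}]$,
$$\operatorname{Im}(\bar\omega c_i)=\operatorname{Im}(\bar\omega c_i^{\ell+1})+O(\rho)+o(1).$$
By (3) and (R3), this has a fixed nonzero sign. By (4), $\operatorname{Im}(\bar\omega\beta_i)$ has the same sign at $t'$, and by (1) it keeps that sign. So $\zeta_i(t_{\ell+1})$ lies in a closed half disc that does not contain $-c_i^{\ell+1}/|c_i^{\ell+1}|$. This is property 3.

**Termination.** At time $t_L$ we have $X^\top r\to0$. By Lemma 5, the remaining path of $\beta$ has length $o(1)$. For perturbed data with $L=n$, we have $\mathcal X_\alpha\operatorname{diag}(h)\mathcal X_\alpha^*\succeq c_0I$ near $\hat\beta$. The residual then decays exponentially, and the remaining length is again $o(1)$. ∎

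## C Complete Proofs for Noisy Labels

Let $M=(\log n)^a$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$. We call a probability *negligible* if it is smaller than every power of $1/n$. "With high probability" means with probability tending to one. At step $\ell$, let $V_\ell$ be the active span and put
$$m=n-\ell,\quad R_\ell=[\operatorname{Re}r_\ell,\operatorname{Im}r_\ell],\quad G_\ell=R_\ell^\top R_\ell,\quad \Lambda_\ell=\sum_{j<\ell}\Delta_j\|r_j\|,\quad p_\ell=\gamma(N_\ell<1).$$

Consider a seminorm $N(x)=\sum_j\lambda_j|x^\top e_j|$ with complex unit vectors $e_j$, and call $\Lambda=\sum_j\lambda_j$ its *weight*. Then
$$\gamma(N>t\Lambda)\le2e^{-t^2/4},\qquad \gamma(N\le t\Lambda)\le Ct. \tag{5}$$
The first bound follows from Jensen's inequality and $\mathbb Ee^{|x^\top e_j|^2/4}\le\sqrt2$. For the second, $N\le t\Lambda$ forces $|x^\top e_j|\le2t$ on at least half of the weight. Each of these events has probability $O(t)$, so Markov's inequality applies.

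### C.1 The law of the dormant columns

With high probability, the first $k$ steps select the support $T$. Indeed, $X_T^\top X_T=n(I+o(1))$ and $X_T^\top\xi=o(n)$. The run restricted to $T$ therefore has $\Delta_\ell=O(1/n)$ and total weight $O(n^{-1/2})$. By (5), no other column reaches its threshold, and $p_k=1-o(1)$. Also, both eigenvalues of $G_k$ are of order $n$. We work on this event.

Let $\mathcal F_\ell$ record $y$, $X_T$, and the first $\ell$ selected indices and columns. For $\ell\geq k$, this history constrains a dormant column only through $N_\ell(x_i)<1$. Given $\mathcal F_\ell$, the dormant columns are thus independent with law $\gamma(\,\cdot\mid N_\ell<1)$.

Their waiting times in (2) are independent with a common continuous law. So $p_{\ell+1}/p_\ell$ is the maximum of $d-\ell$ uniform variables. Equivalently, the variables $(d-\ell)\log(p_\ell/p_{\ell+1})$ are independent standard exponentials. With high probability,
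$$p_n\ge\tfrac13,\qquad p_{\lceil n/2\rceil}\le1-\tfrac1{3M},\qquad p_\ell-p_{\ell+1}\le\tfrac{2M}n\ \ (\ell\ge k),\qquad \Lambda_n\le C. \tag{6}$$
The last bound follows from the first and (5). We use the following consequence repeatedly.

**Tail principle.** While $p_\ell\ge\frac13$, each dormant column has density at most $3$ relative to $\gamma$. So with high probability, the dormant columns avoid any polynomial number of $\mathcal F_\ell$-measurable sets of negligible Gaussian measure, at all steps. The same holds for pairs of columns.

### C.2 Late steps add little utility

**A low-dimensional approximation.** Suppose $\|r_\ell\|\ge1/n$. Group the indices $j\le\ell$ by the value of $\lfloor M^4\log\|r_j\|^2\rfloor$. Let $U$ be spanned by the real and imaginary parts of the last residual in each group. Then $U$ contains $\operatorname{span}R_\ell$, and $K=\dim U\le CM^5$.

The residuals are nested projections, so $\|r_j-r_{j'}\|^2=\big|\|r_j\|^2-\|r_{j'}\|^2\big|$. Hence $N_\ell\circ P_{U^\perp}$ has weight $O(M^{-2})$. Write $P_Ux=\rho\theta$ with $\|\theta\|=1$. Outside a negligible set,
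$$N_\ell(P_{U^\perp}x)\le\delta:=C/M,\qquad \rho\le M^3. \tag{7}$$

We also use an elementary fact. If $\phi$ is convex, $\phi(0)\le\frac14$ and $\epsilon\le\frac14$, then
$$\phi(\rho)\ge1-\epsilon\quad\Longrightarrow\quad\phi(\rho')\ge1\ \text{ for all }\rho'\ge(1+2\epsilon)\rho. \tag{8}$$

**Lemma 6.** *For large $n$, on the event (6), if $n/2\le\ell<n$ and $\|r_\ell\|\ge1/n$, then $\Delta_\ell\|r_\ell\|\le M^{12}/n$.*

*Proof.* Let $\epsilon=M^4/n$ and $S=\{1-\epsilon<N_\ell<1\}$. By Prékopa's theorem, $F(t)=\gamma(N_\ell\le t)$ is log-concave. We have $\frac13\le F(1)\le1-\frac1{3M}$, while $1-F(M)$ is negligible. Comparing the slopes of $\log F$ on $[1-\epsilon,1]$ and $[1,M]$ gives $\gamma(S)\ge c_0\epsilon/M^2$.

Next consider the part of $S$ where (7) holds and $|x^\top r_\ell|\le M^{-8}\|r_\ell\|$. There $\rho N_\ell(\theta)\ge\frac12$, so $\rho\ge c_0$ and $|\theta^\top r_\ell|\le CM^{-8}\|r_\ell\|$. Such directions $\theta$ have probability $O(M^{-8}\sqrt K)$. Given $\theta$ and $P_{U^\perp}x$, (8) confines $\log\rho$ to an interval of length $2\epsilon$, which has probability $O(\epsilon\sqrt K)$. This part of $S$ therefore has measure $O(\epsilon M^{-3})$.

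It follows that $S\cap\{|x^\top r_\ell|>M^{-8}\|r_\ell\|\}$ has measure at least $c_0M^2/n$. If $\Delta_\ell\|r_\ell\|>M^{12}/n$, then $N_{\ell+1}>1$ on this whole set. That contradicts $p_\ell-p_{\ell+1}\le2M/n$. ∎

### C.3 The residual decays slowly

Let $x$ be the column selected at step $\ell$. Put $z=R_\ell^\top x$, so that $|z|=|x^\top r_\ell|$. Let $x_\perp$ be the projection of $x$ on $(V_\ell+\operatorname{span}R_\ell)^\perp$, a space of dimension $m-2$. From $G_{\ell+1}=G_\ell-zz^\top/\|P^\perp x\|^2$ we obtain
$$\frac{\det G_{\ell+1}}{\det G_\ell}=\frac{\|x_\perp\|^2}{\|P^\perp x\|^2},\qquad G_{\ell+1}^{-1}=G_\ell^{-1}+\frac{G_\ell^{-1}zz^\top G_\ell^{-1}}{\|x_\perp\|^2}. \tag{9}$$
Set $\ell_0=n-\lceil n/M^{24}\rceil$.

**Lemma 7.** *With high probability, $\det G_{\ell_0}\ge n^{2-o(1)}$.*

*Proof.* Split the steps from $k$ to $\ell_0$ into $O(\log M)$ epochs. An epoch that starts with $m$ remaining dimensions takes $h\le m/2$ steps.

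For $h$ independent Gaussian columns, the logarithm of the determinant decreases by a sum of independent exponentials. Indeed, with $m'$ dimensions left, the ratio in (9) has law $\mathrm{Beta}(\frac{m'-2}2,1)$. All rates are at least $m/5$, so the decrease exceeds $t$ with probability at most $2^he^{-mt/10}$.

A union bound over the sets of $h$ dormant columns costs a factor $3^h\binom dh\le(CM^{25})^{m/2}$. Each epoch thus decreases $\log\det G$ by $O(\log M)$, except with negligible probability. The total is $O(\log^2M)=o(\log n)$. ∎

From now on, $U$ denotes the space of Section C.2 at step $\ell_0$. Put $W=(V_{\ell_0}+\operatorname{span}R_{\ell_0})^\perp$, which is orthogonal to $U$. Decompose a column orthogonally as
$$x=\rho\theta+x'+w,\qquad \rho\theta\in U,\quad w\in W .$$
Then $x'\in V_{\ell_0}$, and $N_{\ell_0}$ vanishes on $W$.

Let $\lambda=2M^{-12}$. At a step $\ell\ge\ell_0$ with waiting time $s=\Delta_\ell$, call $(\theta,x',s)$ *good* if
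$$N_{\ell_0}(x')\le\delta,\qquad N_{\ell_0}(\theta)\ge\tfrac1{2M^3},\qquad \Lambda_\ell-\Lambda_{\ell_0}+s\|r_\ell\|\le\lambda. \tag{10}$$
Call $w$ *good* if $|w^\top r_j|\le M\|r_j\|$ for all $\ell_0\le j\le\ell$. The step is good if both are.

**Lemma 8.** *Condition on $\mathcal F_\ell$ and on a good value of $(\theta,x',s)$. There is $z_0\in\mathbb R^2$ such that, on the set of good $w$, the density of $w$ relative to the standard Gaussian on $W$ is proportional to*
$$(1+o(1))\big(|z_0+R_\ell^\top w|+o(|z_0|)\big).$$
*The errors are uniform.*

*Proof.* The density of the selected column relative to $\gamma$ depends on that column only through its waiting time $s$. We change variables from $\rho$ to $s$. They are related by $\phi(\rho)=1$, where
$$\phi(\rho)=N_\ell(x)+s|x^\top r_\ell|,\qquad x=\rho\theta+x'+w .$$
The Jacobian is $|z|/\phi'(\rho)$. The required density is therefore proportional to
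$$\chi(\rho)\,|z|/\phi'(\rho),\qquad \chi(\rho)=\rho^{K-1}e^{-\rho^2/2}.$$

Let $\nu=N_{\ell_0}(\theta)$ and $\phi_0(\rho)=N_{\ell_0}(\rho\theta+x')$. Both $\phi$ and $\phi_0$ are convex, have Lipschitz constant at most $\nu+\lambda=(1+o(1))\nu$, and equal $(1+o(1))\rho\nu+o(1)$. So the equations $\phi(\rho)=1$ and $\phi_0(\rho_0)=1$ have unique solutions, both of size $(1+o(1))/\nu\le3M^3$. Convexity gives $\phi'(\rho)\ge(1-\phi(0))/\rho$, and hence $\phi'(\rho)=(1+o(1))\nu$.

At the root, $0\le\phi-\phi_0\le\lambda(\rho+M)=O(M^{-9})$. By (8), $\rho/\rho_0=1+O(M^{-9})$. Since $K+\rho_0^2=O(M^6)$, we get $\chi(\rho)=(1+o(1))\chi(\rho_0)$. Neither $\nu$ nor $\rho_0$ depends on $w$, so the claim holds with $z_0=\rho_0R_\ell^\top\theta$. ∎

**Lemma 9.** *With high probability, $\|r_{n-8}\|^2\ge n^{-1/2-o(1)}$.*

*Proof.* We track $\log\det J_\ell$, where $J_\ell=G_\ell^{-1}+M^4G_{\ell_0}^{-1}$.

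*One step.* Let $g$ be the projection of $w$ on $\operatorname{span}(P_WR_\ell)$, which has dimension at most two. The vector $x_\perp$ is a projection of $w$ on an orthogonal subspace of $W$. Since $R_\ell^\top R_{\ell_0}=G_\ell$,
$$G_\ell^{-1}z=G_\ell^{-1}R_\ell^\top g+G_{\ell_0}^{-1}R_{\ell_0}^\top x .$$
We have $J_\ell^{-1}\preceq G_\ell$ and $J_\ell^{-1}\preceq M^{-4}G_{\ell_0}$. By the tail principle, the projection of $x$ on $\operatorname{span}R_{\ell_0}$ has norm at most $M$. Thus (9) gives
$$\log\det J_{\ell+1}-\log\det J_\ell\le Y_\ell:=\frac{(\|g\|+1/M)^2}{\|x_\perp\|^2}.$$

*Its mean.* For Gaussian $g$, let $f=|z_0+R_\ell^\top g|$. The function $z_0\mapsto\mathbb Ef$ is even and convex, so $t^{-1}\mathbb E|z_0+tR_\ell^\top g|$ is nonincreasing in $t>0$. Differentiating at $t=1$ gives $\mathbb E[g\cdot\nabla f]\le\mathbb Ef$. Gaussian integration by parts now yields
$$\mathbb E[\|g\|^2f]\le2\,\mathbb Ef+\mathbb E[g\cdot\nabla f]\le3\,\mathbb Ef .$$

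Moreover, $\mathbb Ef\ge|z_0|$ and $\mathbb Ef^2\le C(\mathbb Ef)^2$. The expression in Lemma 8 therefore has integral $(1+o(1))\mathbb Ef$ over the good $w$. Under the Gaussian measure, $\|x_\perp\|^2$ is $\chi^2_{m-2}$ and independent of $g$. Let $Y'_\ell$ equal $Y_\ell$ on good steps and zero otherwise. For $m\ge9$,
$$\mathbb E[Y_\ell'\mid\mathcal F_\ell]\le\frac{3+o(1)}{m-4},\qquad \mathbb E[(Y_\ell')^2\mid\mathcal F_\ell]\le\frac C{m^2}.$$
The martingale part of the sum has bounded variance. So with high probability,
$$\sum_{\ell=\ell_0}^{n-9}Y'_\ell\le(3+o(1))\log n .$$

*All steps are good.* Suppose the steps from $\ell_0$ to $\ell-1$ are good. By Lemma 7 and the last display, $\det J_\ell\le n^{1+o(1)}$. Hence
$$\|r_\ell\|^2\ge2\sqrt{\det G_\ell}\ge2(\det J_\ell)^{-1/2}\ge n^{-1/2-o(1)}. \tag{11}$$
Lemma 6 therefore applies up to step $\ell$, and gives the third condition in (10). The tail principle gives the first condition, the goodness of $w$, and $\rho\le M^3$. The second condition follows from
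$$1=N_{\ell+1}(x)\le\rho N_{\ell_0}(\theta)+\delta+\lambda(\rho+M).$$
So step $\ell$ is good. By induction, (11) holds at $\ell=n-8$. ∎

### C.4 The last steps amplify the residual

Put $B=\lceil M^7\rceil$ and $B_0=\lceil M^4\rceil$. Order the active coordinates by activation time. Among the positions between $k+1$ and $n/2$, choose $n^{1-o(1)}$ disjoint blocks of $B$ consecutive positions. For a block $I$ and $\ell\ge\max I$, let $F_\ell$ consist of the rows in $I$ of the pseudoinverse of $X_{\mathcal A_\ell}$. Put $\Gamma_\ell=F_\ell F_\ell^\top$.

**Lemma 10.** *With high probability, for every block, $\Gamma_{n-8}$ has at least $B_0$ eigenvalues of size at least $n^{-o(1)}$.*

*Proof.* The matrix $\Gamma_\ell$ is a principal submatrix of $(X_{\mathcal A_\ell}^\top X_{\mathcal A_\ell})^{-1}$. Let $E$ be the row space of $F_\ell$, which has dimension $B$. Block inversion gives
$$\Gamma_{\ell+1}=\Gamma_\ell+\frac{(F_\ell x)(F_\ell x)^\top}{\|P^\perp x\|^2},\qquad \frac{\det\Gamma_{\ell+1}}{\det\Gamma_\ell}=1+\frac{\|P_Ex\|^2}{\|P^\perp x\|^2}.$$

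At $\ell=\max I$, the matrix $\Gamma_\ell^{-1}$ is a Gram matrix of projected columns, so $\det\Gamma_\ell\ge(2n)^{-B}$. While $m\ge MB$, the tail principle gives $\|P_Ex\|^2=(1+o(1))B$ and $\|P^\perp x\|^2=(1+o(1))m$. When $m=\lceil MB\rceil$, we thus have
$$\log\det\Gamma_\ell\ge-B\log(2n)+(1-o(1))B\log\frac n{2MB}\ge-o(B\log n).$$

Each row of the pseudoinverse starts with squared norm $\|P^\perp x\|^{-2}\le1$. By the tail principle, this grows by a factor of at most $1+2M^2/m$ per step. Hence $\|\Gamma_\ell\|\le n^{3M^2}$ at the same time. Since $M^2B_0=o(B)$, the determinant bound forces the $B_0$-th largest eigenvalue to be at least $n^{-o(1)}$. Later steps only increase $\Gamma_\ell$. ∎

*Proof of Theorem 2.* Let $X'$ contain the last eight selected columns, and let $\beta'\in\mathbb C^8$ be their final coefficients. All projections now refer to step $n-8$. Interpolation gives
$$P^\perp X'\beta'=r_{n-8},\qquad \hat\beta_I=\beta_I^{\,n-8}-F_{n-8}X'\beta' .$$
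By the tail principle, $\|P^\perp X'\|\le CM$. Lemma 9 then gives $\|\beta'\|\ge n^{-1/4-o(1)}$.

Inside the span of the top $B_0$ eigenvectors of $\Gamma_{n-8}$, choose a subspace $Q$ of dimension $B_0-2$ orthogonal to the real and imaginary parts of $\beta_I^{\,n-8}$. The space $E'=F_{n-8}^\top Q$ is determined by $\mathcal F_{n-8}$. By Lemma 10,
$$\|\hat\beta_I\|\ge\|P_QF_{n-8}X'\beta'\|\ge n^{-o(1)}\|P_{E'}X'\beta'\| .$$

By the tail principle, the projections of all dormant columns on $E'$ have squared norms at least $B_0/2$. Their pairwise inner products are $O(M\sqrt{B_0})=o(B_0)$. Hence $\|P_{E'}X'\beta'\|\ge\|\beta'\|$, and every block satisfies $\|\hat\beta_I\|\ge n^{-1/4-o(1)}$.

The blocks avoid the support of $\beta^*$. Summing over them gives
$$\|\hat\beta-\beta^*\|_2^2\ge n^{1/2-o(1)},\qquad\|\hat\beta\|_1\ge n^{3/4-o(1)}.$$
Finally, the first $2n$ columns of $X$ have least singular value of order $\sqrt n$, and $\|y\|=O(\sqrt n)$. They carry an interpolator with $\ell_2$ norm $O(1)$, and hence with $\ell_1$ norm $O(\sqrt n)$. ∎

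## D Complete Proofs for Sparse Recovery

Write $T=\{1,\dots,k\}$.

### D.1 Regularity without noise

Suppose that no two nonzero entries of $\beta^*$ have a real ratio. For a fixed active set and fixed indices, (R2) and (R3) each require a real rational function of the data to be nonzero. We check that they hold almost surely in two cases.

First let $\mathcal A\cup\{i_*\}\subset T$. If $X_T$ is orthonormal, then $\beta_j=\beta_j^*$ on $\mathcal A$ and $c_i=\beta_i^*$ on $T\setminus\mathcal A$. This verifies the conditions within $T$. For (R3) with $i\notin T$, set $x_i$ equal to a column in $T\setminus(\mathcal A\cup\{i_*\})$, which exists unless the step is the last. So none of the functions vanishes identically.

Second, suppose that at least four indices of $T$ lie outside $\mathcal A$. Two of them differ from $i$ and $i_*$. Given all columns except these two, $y$ has a density, and Section B.1 applies.

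Also, $c^0$ almost surely has no zero entry. In part (b), all these functions are polynomials in $q$ for fixed $X$. They are almost surely nonzero at $q=\frac12$, and hence nonzero for all small $q$.

### D.2 Proof of Theorem 3(a)

Run (2) on the columns in $T$ alone. Each ends with accumulated utility one, so $\sum_\ell\Delta_\ell\|X_T^\top r_\ell\|_1=k$. The residuals lie in the span of $X_T$, whose least singular value is at least $\sqrt n/2$ with high probability. The total weight is thus at most $2k/\sqrt n$. By (5), another column reaches its threshold with probability at most $2de^{-n/(16k^2)}\le2/d$.

It remains to check (R1). Replacing $(x_i,\beta_i^*)$ by $(tx_i,\beta_i^*/t)$ preserves $y$. For a fixed list of other selected indices, at most one $t>0$ makes $i$ tie. Ties therefore form a null set of pairs $(X,\beta^*)$. ∎

### D.3 Proof of Theorem 3(b)

**Reduction to stages.** Suppose that $1,\dots,j-1$ are active, $j$ is dormant, and fewer than $n$ columns are active. Then the residual is $q^j\omega_j(P^\perp x_j+O(q))$. Multiplying a residual by a nonzero scalar does not change the selections or seminorms in (2).

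As $q\to0$, we therefore obtain the following process. In stage $j$, continue (2) with the label vector $x_j$ until $j$ is active. Skip the stage if $j$ is already active, and stop once $n$ columns are active. Of two tied columns, at least one is not the current label, so the argument of Section B.1 excludes ties almost surely. For small $q$, algorithm (2) thus makes the same selections and satisfies (R1).

**Before the first false activation.** Let $e_1,e_2,\dots$ be the Gram–Schmidt vectors of $x_1,x_2,\dots$. If only the label activates in each stage, the seminorm after stage $j$ is
$$N^{(j)}(x)=\sum_{l\le j}\lambda_l|x^\top e_l|,\qquad \lambda_j=\frac{1-N^{(j-1)}(x_j)}{x_j^\top e_j}.$$
Use this recursion as a definition for all $j\le2k_*$. Put
$$\mu=\sqrt{2/\pi},\qquad g_j=1-\mu\sum_{l\le j}\lambda_l,\qquad \delta=n^{-1/4}(\log n)^{3/4}.$$
For $i>j$, the column $x_i$ is independent of $N^{(j)}$. By Gaussian concentration, with high probability, for all $j\le 2k_*$ and $i>j$,
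$$x_j^\top e_j=(1+o(1))\sqrt n,\qquad |1-N^{(j)}(x_i)-g_j|\le C\Big(\log n\sum_{l\le j}\lambda_l^2\Big)^{1/2}. \tag{12}$$

Let $j_0$ be the first index with $g_{j_0}<\delta$. As long as $\sum_l\lambda_l^2\le n^{-1/2}$, the error in (12) is $o(\delta)$. For $j\le j_0$, this gives
$$\lambda_j=(1+o(1))\frac{g_{j-1}}{\sqrt n},\qquad g_j=\Big(1-\frac{\mu+o(1)}{\sqrt n}\Big)g_{j-1}.$$
These estimates imply $\sum_l\lambda_l^2\le(1+o(1))/(2\mu\sqrt n)<n^{-1/2}$, which closes the induction. Therefore
$$j_0=(1+o(1))\frac{\sqrt n\log n}{4\mu}=(1+o(1))k_* .$$
By (12), no other column reaches its threshold during the first $j_0$ stages. With Section D.1, this proves recovery for $k\le(1-\varepsilon)k_*$.

**Above the threshold.** Let $k\ge(1+\varepsilon)k_*$. Put $J=\lfloor(1+\varepsilon/2)k_*\rfloor$ and $\vartheta=1/\log\log n$. Let $N$ be the seminorm at the end of stage $J$, or at the stop if that comes first. Write $p=\gamma(N<1)$.

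We first bound $p$ below. A column $i>J$ stays dormant exactly when it lies in the open unit ball of the final seminorm of the run without it. In that case the two runs agree. Hence $\mathbb P(i\text{ is dormant},\ p<\vartheta)\le\vartheta$. At least $d/3$ such columns stay dormant, so
$$\mathbb P(p<\vartheta)\le3\vartheta. \tag{13}$$

After stage $j_0$, the current seminorm has the form $N^{(j_0)}+N'$, where $N'$ does not depend on the coordinates $x^\top e_l$ for $l\le j_0$. For $l\le\sqrt n$, the weights $\lambda_l$ are of order $n^{-1/2}$. Applying the Berry–Esseen theorem to these terms gives
$$\gamma\big(1-\vartheta^2n^{-1/4}\le N^{(j_0)}+N'<1\big)=O(\vartheta^2). \tag{14}$$

By exchangeability, we may draw each label index at the start of its stage, uniformly among those not yet used as labels. It is dormant with conditional probability at least $(d-n)/d\ge\frac12$. As in Section C.1, its column is then Gaussian conditioned on the current unit ball.

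Suppose the process has not stopped and this ball has measure at least $\vartheta$. By (14), with conditional probability at least $\frac13$, the label is dormant and at distance at least $\vartheta^2n^{-1/4}$ from its threshold. All columns have norm at most $2\sqrt n$ with high probability. Completing such a stage therefore adds weight at least $\vartheta^2n^{-3/4}/2$.

Consequently, outside an event of probability $o(1)$, if $p\ge\vartheta$ and the process completes stage $J$, then $N'$ has weight
$$\Lambda'\ge c_0\,\varepsilon\,\vartheta^2n^{-1/4}\log n .$$
In that case, Chebyshev's inequality and (5) give
$$p\le\gamma(N^{(j_0)}\le1-2\delta)+\gamma(N'\le2\delta)\le(\log n)^{-3/2}+\frac{C}{\varepsilon\,\vartheta^{2}(\log n)^{1/4}}<\vartheta,$$
which is a contradiction. By (13), with high probability the process activates $n$ columns by stage $J$.

At least $\varepsilon k_*/3$ support indices have not yet been drawn, and at least half of the available indices are dormant. So with high probability, at least four support indices are never activated. Section D.1 then gives regularity. By (3) and (R2), all $n$ active coefficients are nonzero. ∎
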